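# Conditional Weibull-type estimation under covariate errors of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the conditional Weibull-tail coefficient $\theta(x)$ when the covariate is recorded with an independent additive error. The error law is unknown apart from having mean zero and bounded variance, and there are no replicates or instruments. We assume a bounded covariate, Lipschitz tail parameters and a second-order exponent $\rho\in(-1,0)$. If $\theta$ has a single maximizer, the largest responses reveal the error law, which leads to an estimator defined by convex programs. The minimax rate at $x$ depends on the shape of this maximum, even when it lies away from $x$. If the leading term of the log-quantile function has a peak of order $\gamma>1$, the rate is $((\ln n)^\rho/\ln\ln n)^{1/\gamma}$. If only $\theta$ is known to have such a peak, it is $(\ln\ln n)^{-1/(\gamma-1)}$. For $\gamma=1$ and ordinary smooth errors it is $(\ln n)^\rho$, as with an exactly observed covariate. These rates persist under a polynomially small fraction of arbitrary outliers.

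**Keywords** Weibull-type distribution · Tail coefficient · Errors in variables · Blind deconvolution · Minimax rate

## 1 Introduction

An observation can look like an outlier because its covariate was recorded wrongly. A response that is ordinary for one part of the population is then filed among responses with a lighter tail. Above a high threshold such observations can outnumber all others, so that downweighting them is no remedy.

Goegebeur et al. (2015) estimated the tail coefficient $\theta(x)$ of a Weibull-type response $Y$, given a random covariate $X=x$, by a local density power divergence criterion that guards against outlying responses. Other estimators of $\theta(x)$ are due to de Wet et al. (2016), Gardes and Girard (2016) and He et al. (2020). Gong and Ling (2018) treat robust estimation without covariates. In these works any covariate is observed exactly. Even then, a second-order exponent $\rho<0$ typically leaves a bias of order $(\ln n)^\rho$.

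We ask whether $\theta(x)$ can be estimated, and how fast, when only $W=X+U$ is recorded and the law of $U$ is unknown. If $X$ is bounded and $U$ has a positive continuous density, the tail coefficient of $Y$ given $W=w$ is $\max\theta$ for every $w$, because the largest responses come from covariates near the maximizers of $\theta$. But if there is only one maximizer $z^*$, their recorded covariates are approximately a sample of $z^*+U$. The apparent outliers can therefore be used to calibrate the error.

Our main results are matching upper and lower bounds on the resulting accuracy, for Lipschitz tail parameters and $-1<\rho<0$. A known ordinary smooth error does not change the rate. An unknown one does not change it either if $\theta$ falls off linearly from its maximum, for instance if its slope on an interval is bounded away from zero. Over a class with quadratic peaks, the rate exponent is halved.

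Nonparametric regression with a known error law goes back to Fan and Truong (1993). Without side information, Schennach and Hu (2013) identify regression models with an independent additive disturbance, and Delaigle and Hall (2016) deconvolve under symmetry and indecomposability conditions. The closest work is Gassiat et al. (2022), who identify a light-tailed signal made of two dependent blocks under unknown noise. Our identification statement, Theorem 1(ii), is close to theirs. The new results are the rates in Theorems 2 and 3. They require control of exponentially small probabilities, which a logarithmic bound on a density estimator does not give.

Several ingredients are borrowed. Jochmans et al. (2017) use tails to isolate a mixture component. For Pareto-type tails, Yang (2026) relates the covariates of exceedances to the shape of the tail index at its extremum. We eliminate the error law by the cross-relation of blind channel identification (Xu et al. 1995). We also use extrapolation of Fourier transforms, as in Meister (2007), and a product kernel in the manner of Ingham (1934).

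Section 2 presents the estimator and the theorems, Sect. 3 gives examples, and Sect. 4 lists what remains open. Proofs are collected in the Appendix.

## 2 Construction and asymptotic properties

Let $(X,Y)\in\mathbb R^p\times\mathbb R_+$. Given $X=z$, let $Y$ have a continuous distribution function $F(\cdot;z)$ with quantile function
$$Q(1-e^{-t};z)=t^{\theta(z)}\ell(t;z),\qquad t>0.$$
Let $W=X+U$, where $U$ is independent of $(X,Y)$. A *model* consists of the law of $(X,Y)$ and the law of $U$. Fix $x\in\mathbb R^p$, $\rho\in(-1,0)$, $\gamma\ge1$ and $M\ge2$. Norms are Euclidean.

**Assumption $(\mathcal F)$** The support $\mathcal X$ of $X$ contains $x$ and lies in the ball of radius $M$ about $x$. Moreover, $\mathbb P(\|X-z\|\le r)\ge r^p/M$ for $z\in\mathcal X$ and $0<r\le1$.

**Assumption $(\mathcal R)$** There is a function $a$ such that
$$|\ln\ell(t;z)-a(z)|\le Mt^\rho,\qquad t\ge M,\ z\in\mathcal X .$$
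The functions $\theta$ and $a$ are $M$-Lipschitz, with $1/M\le\theta\le M$ and $|a|\le M$.

At a fixed $z$, a bound of this form follows from the second-order condition of Goegebeur et al. (2015) whenever their exponent is smaller than $\rho$.

**Assumption $(\mathcal U)$** $\mathbb EU=0$ and $\mathbb E\|U\|^2\le M$.

This allows Gaussian, uniform and discrete errors. Write $\varphi_\nu(\omega)=\int e^{i\omega\cdot z}\nu(dz)$ for a measure $\nu$, and $\varphi_U$ for the characteristic function of $U$. Some statements concern ordinary smooth errors, which include $U=0$.

**Assumption $(\mathcal S)$** $|\varphi_U(\omega)|\ge M^{-1}(1+\|\omega\|)^{-M}$ for all $\omega$.

Below, $C$ and $\kappa$ are positive constants that depend only on $(p,\rho,\gamma,M)$ and may change between occurrences. Statements for large $y$ or $n$ hold uniformly over the models considered. Put
$$H(y;z)=-\ln(1-F(y;z)),\qquad H_0(y;z)=(ye^{-a(z)})^{1/\theta(z)},\qquad t(y)=\min_{z\in\mathcal X}H_0(y;z).$$
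Let also $S(y)=\mathbb P(Y>y)$, $\mu_y(dz)=\mathbb P(X\in dz,\,Y>y)$ and $\pi_y=\mu_y/S(y)$.

**Lemma 1** *Assume $(\mathcal F)$ and $(\mathcal R)$. There is a constant $C_1\ge1$ such that, for large $y$ and $z,z'\in\mathcal X$,*
$$|H(y;z)-H_0(y;z)|\le C_1H_0(y;z)^{1+\rho},\tag{1}$$
$$|\ln H_0(y;z)-\ln H_0(y;z')|\le C_1\|z-z'\|\ln H_0(y;z').\tag{2}$$
*Moreover, with $t=t(y)$ and any Borel set $\mathcal A\subset\mathcal X$,*
$$|\ln S(y)+t|\le Ct^{1+\rho},\qquad \pi_y(\mathcal A)\le\exp\Big\{Ct^{1+\rho}-\tfrac12\inf_{z\in\mathcal A}\big(H_0(y;z)-t\big)\Big\}.\tag{3}$$

**Theorem 1** *Consider models satisfying $(\mathcal F)$, $(\mathcal R)$ and $(\mathcal U)$.*

*(i) If $U$ has a positive continuous density, then for every $w$ the law of $Y$ given $W=w$ is of Weibull type with coefficient $\max_{\mathcal X}\theta$.*

*(ii) Among models in which $\theta$ has a single maximizer, the law of $(W,Y)$ determines the law of $U$ and the function $\theta$.*

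*(iii) For $M$ large enough, there are two models, both also satisfying $(\mathcal S)$, with the same law of $(W,Y)$ and different values of $\theta(x)$. The function $\theta$ has one maximizer in the first model and two in the second.*

To obtain rates we must quantify uniqueness. The log-quantile function has leading term $\theta(z)\ln t+a(z)$, and one may constrain either this term or $\theta$ alone.

**Assumption $(\mathcal P_\gamma)$** For every $\sigma\ge M$ there is $z_\sigma\in\mathcal X$ such that
$$\theta(z)+a(z)/\sigma\le\theta(z_\sigma)+a(z_\sigma)/\sigma-\|z-z_\sigma\|^\gamma/M,\qquad z\in\mathcal X .$$

**Assumption $(\mathcal P_\gamma^\infty)$** There is $z^*\in\mathcal X$ such that $\theta(z)\le\theta(z^*)-\|z-z^*\|^\gamma/M$ on $\mathcal X$.

Let $\mathfrak M_\gamma$ be the class of models satisfying $(\mathcal F)$, $(\mathcal R)$, $(\mathcal U)$ and $(\mathcal P_\gamma)$. Define $\mathfrak M_\gamma^\infty$ in the same way with $(\mathcal P_\gamma^\infty)$.

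The data $(W_i,Y_i)$, $i\le n$, are obtained from $n$ independent copies of $(W,Y)$ by replacing at most $n\varepsilon_n$ of them. Here $0\le\varepsilon_n\to0$ is given, and the replacement rule is arbitrary and possibly randomized. Set
$$L=\ln\min(n,1/\varepsilon_n),\qquad s=\ln L,\qquad\delta=e^{-L/8}.$$
Thus $L=\ln n$ without outliers, and $L\asymp\ln n$ if $\varepsilon_n$ is polynomially small.

We now construct the estimator, translating the covariate so that $x=0$. The statistic
$$\widehat A_y(\omega)=\frac1n\sum_{j=1}^ne^{i\omega\cdot W_j}\mathbb 1_{\{Y_j>y\}}$$
estimates $A_y=\varphi_{\mu_y}\varphi_U$. From the largest responses we compute
$$\widehat u=\inf\{y:\widehat A_y(0)\le\delta\},\qquad\widehat B=\widehat A_{\widehat u}/\delta,\qquad\widehat m=\big(L\,\mathrm{Im}\,\widehat B(e_j/L)\big)_{j\le p},$$
where $e_1,\dots,e_p$ is the standard basis. Write $\pi=\pi_{\widehat u}$. Then $\widehat B$ estimates $\varphi_\pi\varphi_U$, and $\widehat m$ estimates the mean of $\pi$.

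We cannot simply divide by $\widehat B$, since it may vanish at the frequencies we need. We use instead the identity
$$\varphi_{\mu_y}\cdot(\varphi_\pi\varphi_U)=\varphi_\pi\cdot A_y ,$$
which becomes linear in $(\mu_y,\pi)$ once $\widehat B$ and $\widehat A_y$ are inserted. Given a bandwidth $h$, let $\mathcal C(y)$ be the set of pairs $(\nu,\tau)$, with $\nu$ a subprobability measure and $\tau$ a probability measure on $\{\|z\|\le M\}$, such that
$$\tau(\|z-\widehat m\|\le h)\ge\tfrac12,\qquad\sup_{\|\omega\|\le L^2}\big|\varphi_\nu(\omega)\widehat B(\omega)-\varphi_\tau(\omega)\widehat A_y(\omega)\big|\le3\delta .$$
The smallest locally weighted exceedance probability compatible with the data is
$$\widehat T(y)=\inf_{(\nu,\tau)\in\mathcal C(y)}\int e^{-\lambda(\|z\|-3h)_+}\nu(dz),\qquad\inf\emptyset=\infty .$$
This is a convex program, which changes with $y$ only at the $Y_i$. Finally, for two levels $c_1<c_2$, let
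$$\widehat y(c)=\inf\{y>0:\widehat T(y)\le e^{-c}\},\qquad\widehat\theta_n(x)=\frac{\ln\widehat y(c_2)-\ln\widehat y(c_1)}{\ln c_2-\ln c_1}.\tag{4}$$
We truncate $\widehat\theta_n(x)$ to $[0,M]$ and set it to zero if it is undefined.

The tuning is $h=\Lambda g$ and $\lambda=\Lambda c_2s$, with $g,c_1,c_2$ as in the table below. There $\beta$ is the midpoint of the nonempty interval $\big(1/\gamma,\ 1+\rho(\gamma-1)/\gamma\big)$. The constant $\Lambda$ is taken large enough, and then $\kappa_*$ small enough, both depending only on $(p,\rho,\gamma,M)$.

| Case | Class | $g$ | $c_1,\ c_2$ | Rate $\psi_n$ |
|---|---|---|---|---|
| (a) | $\mathfrak M_\gamma$, $\gamma>1$ | $(L^\rho/s)^{1/\gamma}$ | $L^{1/\gamma},\ L^\beta$ | $(L^\rho/\ln L)^{1/\gamma}$ |
| (b) | $\mathfrak M_\gamma^\infty$, $\gamma>1$ | $s^{-1/(\gamma-1)}$ | $L^{1/\gamma},\ L^\beta$ | $(\ln L)^{-1/(\gamma-1)}$ |
| (c) | $\mathfrak M_1$ with $(\mathcal S)$ | $L^\rho/s$ | $c_2/2,\ \kappa_*L$ | $L^\rho$ |
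| (d) | $\mathfrak M_1$ | $L^\rho/s$ | $c_2/2,\ \kappa_*L/s^3$ | $(L/\ln^3L)^\rho$ |

The next four lemmas hold in each of these cases, for large $n$. Let $\mathcal E_n$ be the event that $|\widehat A_y(\omega)-A_y(\omega)|\le\delta^2$ for all real $y$ and all $\|\omega\|\le L^2$.

**Lemma 2** *We have $\mathbb P(\mathcal E_n^c)\le Ce^{-L/20}$. On $\mathcal E_n$, $|S(\widehat u)-\delta|\le\delta^2$, and $|\widehat B-\varphi_\pi\varphi_U|\le2\delta$ for $\|\omega\|\le L^2$.*

The shape of the peak enters only through the following lemma.

**Lemma 3** *On $\mathcal E_n$,*
$$\pi(\|z-\widehat m\|\le h)\ge\tfrac12,\qquad\int e^{\lambda(\|z-\widehat m\|-h)_+}\pi(dz)\le2 .$$

**Lemma 4** *On $\mathcal E_n$, for every $y$, we have $(\mu_y,\pi)\in\mathcal C(y)$, and every $(\nu,\tau)\in\mathcal C(y)$ satisfies*
$$|\varphi_\nu\varphi_\pi-\varphi_\tau\varphi_{\mu_y}|\le e^{-c_2}\qquad\text{for }\|\omega\|\le18p\lambda s .$$

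**Lemma 5** *On $\mathcal E_n$, for $c_1\le c\le c_2$,*
$$|\ln\widehat y(c)-\theta(x)\ln c-a(x)|\le C(c^\rho+sg).$$

**Theorem 2** *In each of the cases (a)–(d), for large $n$,*
$$\mathbb E|\widehat\theta_n(x)-\theta(x)|\le C\psi_n,$$
*uniformly over the class and over the replacement rules. If the law of $U$ is known and satisfies $(\mathcal U)$ and $(\mathcal S)$, the bound $CL^\rho$ is attainable under $(\mathcal F)$ and $(\mathcal R)$, with no condition on the peak.*

**Theorem 3** *Let $M$ be large enough, depending on $(p,\rho,\gamma)$. In each of the cases (a)–(c), for large $n$,*
$$\inf_{\widetilde\theta_n}\ \sup\ \mathbb E|\widetilde\theta_n-\theta(x)|\ge\kappa\psi_n .$$
*The infimum is over all estimators, and the supremum is over the class and the replacement rules. In cases (a) and (b) the bound remains true if $(\mathcal S)$ is imposed. In case (c) it remains true if $U=0$ is known.*

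Hence $\psi_n$ is the minimax rate in cases (a)–(c). In cases (a) and (b) it is the same for ordinary smooth errors as for arbitrary errors satisfying $(\mathcal U)$. For ordinary smooth errors, the whole loss relative to $L^\rho$ is due to not knowing their law.

## 3 Examples

*Response distributions.* The three uncontaminated families simulated by Goegebeur et al. (2015) have $a=0$. The term $\ln\ell(t;z)$ is zero for their strict Weibull law, $O(\ln t/t)$ for their extended Weibull law, and $O(t^{-5\theta(z)})$ for their perturbed Weibull law. For Lipschitz $\theta$ bounded away from zero, $(\mathcal R)$ thus holds for every $\rho\in(-1,0)$ in the first two cases. In the third we also need $\rho\ge-5\min\theta$. Whenever $a$ is constant, $(\mathcal P_\gamma)$ and $(\mathcal P_\gamma^\infty)$ coincide.

*Monotone coefficients.* If $\mathcal X$ is an interval and $\theta'$ is bounded away from zero, then $(\mathcal P_1^\infty)$ holds for some $M$, with $z^*$ an endpoint. Since $a$ is $M$-Lipschitz, $(\mathcal P_1)$ follows with $2M^2$ in place of $M$. An unknown ordinary smooth error then leaves the rate $(\ln n)^\rho$ attainable. Any other error satisfying $(\mathcal U)$ costs at most a factor $(\ln\ln n)^{3|\rho|}$.

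*Interior maxima.* Suppose that $\theta$ and $a$ are twice continuously differentiable, and that $\theta$ has a single maximizer, which is interior and has a nonsingular Hessian. For large $\sigma$, the function $\theta+a/\sigma$ is uniformly strongly concave near that point and stays below its maximum by a fixed amount elsewhere. So $(\mathcal P_2)$ holds for some $M$, and the error is $O((\ln n)^{\rho/2}(\ln\ln n)^{-1/2})$.

If $a$ is only Lipschitz, we are left with $(\mathcal P_2^\infty)$, for which the minimax rate is $1/\ln\ln n$. The reason is that a kink in $a$ can keep the largest responses away from the maximizer of $\theta$ at every level the sample reaches.

## 4 Conclusion and future work

Under our assumptions, a single maximizer of the tail coefficient can replace all side information about a centred covariate error. The order of that maximum then determines the accuracy at the point of interest.

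Several questions remain. In case (d), our upper bound exceeds the lower bound inherited from case (c) by the factor $(\ln L)^{3|\rho|}$. Exponents $\rho\le-1$ are covered only by inclusion in the classes above. The tuning depends on $(\rho,\gamma,M)$, and we have not studied the discretization or the finite-sample behaviour of (4). Coefficients with several maximizers, such as the symmetric test function of Goegebeur et al. (2015), are not covered. Theorem 1(iii) shows that a class containing them needs some other identifying restriction.

## Appendix

### Proof of Lemma 1

Since $\theta$ and $a$ are bounded, $t(y)\to\infty$ uniformly. Write $H_0=H_0(y;z)$ and $t_\pm=H_0\exp(\pm2M^2H_0^\rho)$. By $(\mathcal R)$, for large $y$,
$$Q(1-e^{-t_-};z)\le y<Q(1-e^{-t_+};z).$$
Hence $t_-\le H(y;z)<t_+$, which gives (1). The function $\ln H_0=(\ln y-a)/\theta$ has Lipschitz constant at most $C\ln y$, and $\ln y\le M\ln H_0(y;z')+M$. This gives (2).

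The map $u\mapsto u-C_1u^{1+\rho}$ has derivative at least $1/2$ for large $u$. So (1) implies
$$H(y;z)\ge t-C_1t^{1+\rho}+\tfrac12\big(H_0(y;z)-t\big).\tag{5}$$
Within distance $t^{-2}$ of a minimizer of $H_0(y;\cdot)$, (2) gives $H_0\le t+1$. By (1) and $(\mathcal F)$,
$$S(y)\ge M^{-1}t^{-2p}\exp(-t-Ct^{1+\rho}).$$
As $1+\rho>0$, the polynomial factor can be absorbed in the exponent. Integrating $e^{-H}$ over $\mathcal X$ and over $\mathcal A$, and using (5), proves (3). □

### Proof of Theorem 1

We have $\ln H_0(y;z)/\ln y\to1/\theta(z)$ uniformly in $z$. Thus any minimizers $z(y)$ of $H_0(y;\cdot)$ satisfy $\theta(z(y))\to\max\theta$.

(i) The density of $U$ is bounded above and away from zero on the compact set $w-\mathcal X$. Hence $\mathbb P(Y>y\mid W=w)$ is within constant factors of $S(y)$, and (3) gives $-\ln\mathbb P(Y>y\mid W=w)\sim t(y)$. For $r>0$,
$$r^{1/\theta(z(ry))}\le t(ry)/t(y)\le r^{1/\theta(z(y))},$$
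so $t(\cdot)$ is regularly varying with index $1/\max\theta$.

(ii) Outside any neighbourhood of the maximizer $z^*$, we have $H_0(y;z)/t(y)\to\infty$ uniformly. By (3), $\pi_y$ converges weakly to the point mass at $z^*$. The law of $W$ given $Y>y$ therefore converges to that of $z^*+U$, and centring this limit gives the law of $U$.

Near the origin $\varphi_U\ne0$, so $\varphi_{\mu_y}=A_y/\varphi_U$ is determined there, and hence everywhere by analyticity. This determines the law of $(X,Y)$. It therefore determines $\theta$ almost everywhere for the law of $X$, and on all of $\mathcal X$ by continuity.

(iii) We give a construction that will be used again. Let $p=1$ and translate so that $x=1/2$. Let $\theta_0:\mathbb R\to[1,2]$ and $a_0:\mathbb R\to[-1,0]$ be Lipschitz, and constant on each of $(-\infty,-2]$ and $[2,\infty)$. Let $X$ be uniform on $[-3,3]$, and let
$$\ln Q(1-e^{-t};z)=\xi_0(t;z):=\theta_0(z)\ln t+a_0(z).$$
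For $0<b\le1/10$, let $V$ equal $-2b/3$ with probability $2/3$ and $4b/3$ with probability $1/3$. Let $U_0$ be standard Laplace, with $V$, $U_0$ and $(X,Y)$ independent.

Model $0$ has covariate $X$ and error $U_0+V$. Model $*$ has covariate $X+V$ and error $U_0$. They give the same law of $(W,Y)$. Both satisfy $(\mathcal F)$, $(\mathcal U)$ and $(\mathcal S)$ for large $M$, because $\mathbb EV=0$, $|\varphi_V|\ge1/3$, and $X+V$ has density at least $1/18$ on an interval.

Write $z'=z-b/3$. Given $X+V=z$, the law of $Y$ is the mixture, with weights $2/3$ and $1/3$, of the original laws at $z'+b$ and $z'-b$. This also holds near the ends of the support, where those two laws coincide. The survival function of the mixture lies between one third of the larger survival function and the larger one. Thus, if
$$\bar\xi(t;z)=\max\{\xi_0(t;z'+b),\ \xi_0(t;z'-b)\},$$
the log-quantile function $\xi_*$ of model $*$ satisfies $\bar\xi(t-\ln3;z)\le\xi_*(t;z)\le\bar\xi(t;z)$. Consequently
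$$|\xi_*(t;z)-\bar\xi(t;z)|\le C/t,\qquad t\ge2.\tag{6}$$

Now take $b=1/10$, $a_0=0$ and $\theta_0(z)=2-\min(|z|,1)$. By (6), model $*$ satisfies $(\mathcal R)$ with coefficient $\max\{\theta_0(z'+b),\theta_0(z'-b)\}$. This function has two maximizers, and at $x$ it equals $\theta_0(1/2-4b/3)\ne\theta_0(1/2)$.

For $p>1$, append independent coordinates $z_\perp$, uniform on the unit ball of $\mathbb R^{p-1}$ and observed without error, and add $1-\|z_\perp\|^\gamma$ to every tail coefficient. Both terms in the maximum defining $\bar\xi$ change by the same amount, so the argument is unaffected. □

### Proof of Lemma 2

Let $P_n$ be the empirical law of the data and $P$ the law of $(W,Y)$. Let $d_n$ be the supremum of $|P_n-P|$ over the sets $\{(w,y'):e\cdot w\le r,\ y'>y\}$ with $\|e\|=1$. These form a Vapnik–Chervonenkis class. For an i.i.d. sample the expected supremum over such a class is at most $Cn^{-1/2}$ (van der Vaart and Wellner 1996, Sects. 2.6 and 2.14). Hence $\mathbb Ed_n\le Cn^{-1/2}+\varepsilon_n\le Ce^{-L/2}$. By Markov's inequality, $d_n\le e^{-9L/20}$ outside an event of probability $Ce^{-L/20}$.

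Write $\omega=\|\omega\|e$. Integrate by parts on $\{-r_0<e\cdot w\le r_0\}$, and use $\mathbb E\|W\|^2\le C$ on the complement. This gives
$$|\widehat A_y(\omega)-A_y(\omega)|\le(4+2r_0\|\omega\|)d_n+Cr_0^{-2}.$$
For $r_0=e^{3L/20}$ and $\|\omega\|\le L^2$, the right side is at most $CL^2e^{-3L/10}\le\delta^2$.

On $\mathcal E_n$ we have $S(\widehat u)\le\delta+\delta^2$, and $S(y)>\delta-\delta^2$ for $y<\widehat u$. As $S$ is continuous, $|S(\widehat u)-\delta|\le\delta^2$. Since $A_{\widehat u}=S(\widehat u)\varphi_\pi\varphi_U$,
$$|\widehat B-\varphi_\pi\varphi_U|\le\delta^{-1}|\widehat A_{\widehat u}-A_{\widehat u}|+|S(\widehat u)/\delta-1|\le2\delta .\qquad\square$$

### Proof of Lemma 3

By (3) and Lemma 2, $\widehat u\to\infty$ and $t:=t(\widehat u)\sim L/8$. Put $\sigma=\ln t\sim s$. The function
$$\ln H_0(\widehat u;z)-\sigma=\frac{\ln\widehat u-\sigma\theta(z)-a(z)}{\theta(z)}$$
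has minimum zero, so $\ln\widehat u=\max_{\mathcal X}(\sigma\theta+a)$.

Let $z_0=z^*$ in case (b) and $z_0=z_\sigma$ otherwise, and let $d=\|z-z_0\|$. Under $(\mathcal P_\gamma)$ the numerator above is at least $\sigma d^\gamma/M$. In case (b) it is at least $\sigma d^\gamma/M-Md$, which exceeds $\sigma d^\gamma/(2M)$ once $d\ge Cg$. In all cases, therefore,
$$H_0(\widehat u;z)-t\ge\kappa Lsd^\gamma\qquad\text{if }d\ge Cg .$$
The choice of $g$ ensures $Lsg^\gamma\ge L^{1+\rho}$. After enlarging $C$, (3) yields
$$\pi(\|z-z_0\|>d)\le\exp(-\kappa Lsd^\gamma),\qquad d\ge Cg.\tag{7}$$
In particular, the mean $m$ of $\pi$ satisfies $\|m-z_0\|\le Cg$.

The law with characteristic function $\varphi_\pi\varphi_U$ has mean $m$ and a bounded second moment. From $|\sin u-u|\le u^2/2$ and Lemma 2,
$$\|\widehat m-m\|\le C(L^{-1}+L\delta)\le g .$$
So if $\Lambda$ is large enough, $\|\widehat m-z_0\|\le h/2$ and (7) applies at $d/2$ for every $d\ge h$. We obtain
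$$\pi(\|z-\widehat m\|>d)\le\exp(-\kappa Lsg^{\gamma-1}d),\qquad d\ge h,$$
with $\kappa$ independent of $\Lambda$. At $d=h$ this is at most $\exp(-\kappa L^{1+\rho})\le1/2$.

Furthermore, $2\lambda\le\kappa Lsg^{\gamma-1}$. In cases (a) and (b) this follows from the upper bound on $\beta$, and in cases (c) and (d) from the choice of $\kappa_*$. The integral in the lemma is thus at most $1+\int_0^\infty\lambda e^{\lambda r}e^{-2\lambda r}dr=2$. □

### Proof of Lemma 4

By Lemma 2, for any two subprobability measures $\nu,\tau$ and $\|\omega\|\le L^2$,
$$\big|(\varphi_\nu\widehat B-\varphi_\tau\widehat A_y)-\varphi_U(\varphi_\nu\varphi_\pi-\varphi_\tau\varphi_{\mu_y})\big|\le2\delta+\delta^2\le3\delta .$$
Together with Lemma 3, this shows $(\mu_y,\pi)\in\mathcal C(y)$. For $(\nu,\tau)\in\mathcal C(y)$ and $\eta=\nu*\pi-\tau*\mu_y$, it also gives $|\varphi_U\varphi_\eta|\le6\delta$ on the same ball.

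In case (c) we have $18p\lambda s\le L^2$, and $(\mathcal S)$ gives $|\varphi_\eta|\le6\delta M(1+L^2)^M\le e^{-L/16}$. This suffices when $\kappa_*\le1/16$.

In the other cases put $\omega_0=M^{-1/2}$. By $(\mathcal U)$, $|\varphi_U|\ge1/2$ for $\|\omega\|\le\omega_0$, so $|\varphi_\eta|\le12\delta$ there. Let
$$R=\frac{L}{256Ms},\qquad k=\lceil2e^2MR\rceil .$$
Fix a unit vector $v$ and let $G(r)=\varphi_\eta(rv)$. The signed measure $\eta$ has total variation at most $2$ and is supported in $\{\|z\|\le2M\}$. Hence $|G^{(k)}|\le2(2M)^k$.

Interpolate the real and imaginary parts of $G$ at the nodes $j\omega_0/k$, $1\le j\le k$. On $[0,R]$ the remainder is at most $4(2MR)^k/k!\le4e^{-k}$. The absolute values of the Lagrange basis polynomials sum to at most
$$\Big(\frac{Rk}{\omega_0}\Big)^{k-1}\sum_{j=1}^k\frac1{(j-1)!\,(k-j)!}\le\Big(\frac{2eR}{\omega_0}\Big)^k\le e^{ks}\le e^{L/16}.$$
Thus $|G|\le4e^{-k}+12e^{-L/16}\le e^{-R}$ on $[0,R]$. Finally, $R\ge\max(c_2,18p\lambda s)$. This holds in cases (a) and (b) because $\beta<1$, and in case (d) for small $\kappa_*$. □

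### Proof of Lemma 5

Recall that $x=0$, and write $r(z)=(\|z\|-3h)_+$. In every case $L^{1/(2\gamma)}\le c\le L$ and $h\to0$. Put $c'=c+2C_1c^{1+\rho}\le2c$, and define $y_\pm$ by
$$H_0(y_+;0)=c'e^{6C_1sh},\qquad H_0(y_-;0)=c-2C_1c^{1+\rho}.$$
Both values are at most $L^2$. Also $\ln y_\pm=\theta(0)\ln c+a(0)+O(c^\rho+sg)$. It therefore suffices to show that $y_-\le\widehat y(c)\le y_+$.

*Upper bound.* By (2), if $\Lambda\ge4C_1$,
$$H_0(y_+;z)\ge c'e^{-2C_1s\,r(z)}\ge c'-\lambda r(z).$$
By (1) and the monotonicity of $u-C_1u^{1+\rho}$ for large $u$,
$$H(y_+;z)\ge\min\{H_0(y_+;z),c'\}-C_1(c')^{1+\rho}\ge c-\lambda r(z).$$
Hence $\int e^{-\lambda r}d\mu_{y_+}\le e^{-c}$. Since $(\mu_{y_+},\pi)\in\mathcal C(y_+)$, we get $\widehat y(c)\le y_+$.

*A test function.* With $\operatorname{sinc}u=\sin u/u$ and $J=\lceil L^2\rceil$, let
$$K(u)=\prod_{i=1}^p\prod_{j=1}^J\operatorname{sinc}^2\big(3\sqrt p\,\lambda u_i/j\big),\qquad K_h(u)=\int_{\|v\|\le2h}K(u-v)\,dv .$$
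The nonnegative function $K$ is the characteristic function of a random vector whose coordinates are sums of independent uniform variables. That vector has norm at most $6p\lambda(1+\ln J)\le18p\lambda s=o(L^2)$. In particular, $K(u)\ge1/2$ for $\|u\|\le L^{-2}$.

For $|v|\ge1$ we have $\operatorname{sinc}^2v\le\sin^21<e^{-1/3}$. If $\|u\|\le5M$, the largest coordinate of $u$ provides at least $\lfloor3\lambda\|u\|\rfloor$ such factors, so $K(u)\le2e^{-\lambda\|u\|}$.

Since $h\ge2L^{-2}$ and the ball of radius $2h$ has volume at most one, it follows that
$$K_h(u)\ge\kappa L^{-2p}\quad\text{for }\|u\|\le h+L^{-2},\tag{8}$$
$$K_h(u)\le2e^{-\lambda(\|u\|-2h)_+}\quad\text{for }\|u\|\le4M.\tag{9}$$

*Lower bound.* Let $y\le y_-$ and $(\nu,\tau)\in\mathcal C(y)$. Consider
$$I_1=\iint K_h(z+z'-\widehat m)\,\mu_y(dz)\,\tau(dz'),\qquad I_2=\iint K_h(z+z'-\widehat m)\,\nu(dz)\,\pi(dz').$$
The Fourier representation of $K$ and Lemma 4 give $|I_1-I_2|\le e^{-c_2}\le e^{-c}$.

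For $z\in\mathcal X$ with $\|z\|\le L^{-2}$, (1) and (2) give $H(y_-;z)\le c-C_1c^{1+\rho}+1$. Restrict $I_1$ to such $z$ and to $\|z'-\widehat m\|\le h$. Then (8), $(\mathcal F)$ and $\mu_y\ge\mu_{y_-}$ yield
$$I_1\ge\kappa L^{-4p}\exp(-c+C_1c^{1+\rho})\ge9e^{-c}.$$
On the other hand, $\|\widehat m\|\le M+1$ and
$$r(z)\le(\|z+z'-\widehat m\|-2h)_++(\|z'-\widehat m\|-h)_+ .$$
So (9) and Lemma 3 give $I_2\le4\int e^{-\lambda r}d\nu$. Therefore $\int e^{-\lambda r}d\nu\ge2e^{-c}$. We conclude that $\widehat T(y)>e^{-c}$ for all $y\le y_-$, that is, $\widehat y(c)\ge y_-$. □

### Proof of Theorem 2

The event $\mathcal E_n^c$ contributes at most $Ce^{-L/20}=o(\psi_n)$ to the risk. On $\mathcal E_n$, Lemma 5 gives
$$|\widehat\theta_n(x)-\theta(x)|\le C\,\frac{c_1^\rho+sg}{\ln(c_2/c_1)} .$$
In cases (a) and (b), $c_1^\rho\le sg$ and $\ln(c_2/c_1)=(\beta-1/\gamma)s$, so the bound is $Cg$. In cases (c) and (d), $sg=L^\rho\le c_1^\rho$, so the bound is $Cc_1^\rho$.

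If the law of $U$ is known, use the tuning of case (c) with $\widehat B=\varphi_U$ and $\widehat m=0$. In the proofs, replace $\pi$ by the point mass at $0$. The bound on $\widehat B$ in Lemma 2 and both bounds in Lemma 3 are then trivial, and the remaining arguments use no condition on the peak. □

### Proof of Theorem 3

We take $p=1$ and $x=1/2$. The extension to $p>1$ is the one described in the proof of Theorem 1(iii). Put $N=2L$.

*Reduction.* Suppose that two models in the class have laws of $(W,Y)$ that can be coupled to differ with probability at most $e^{-N}$. Couple the two samples, and let $D$ be the number of positions at which they differ. Then
$$\mathbb P(D>n\varepsilon_n)\le\frac{ne^{-N}}{\max(1,n\varepsilon_n)}=e^{-L}.$$
When $D\le n\varepsilon_n$, a replacement rule can turn one sample into the other. So every estimator has, under one of the two models, risk at least $(1-e^{-L})/2$ times the gap between their values of $\theta(x)$. It remains to find such pairs with a gap of order $\psi_n$.

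*Case (c).* Let $X$ be uniform on $[-3,3]$, $U=0$, $\theta_0(z)=2-\min(|z|,1)$ and $\Delta=N^\rho$. Compare the log-quantile functions
$$\theta_0(z)\ln t\qquad\text{and}\qquad\theta_0(z)\ln t+\Delta\,(\ln(t/N))_+ .$$
The second has coefficient $\theta_0+\Delta$ and constant $a=-\Delta\ln N$. Its remainder is $\Delta(\ln(N/t))_+\le t^\rho/|\rho|$. Both models belong to the class. Evaluating the two functions at a common standard exponential variable gives the required coupling, and the gap is $\Delta$.

*A scheme for cases (a) and (b).* We use models $0$ and $*$ from the proof of Theorem 1(iii). Suppose that $\theta_1\ge1$ and $a_1$ are bounded and Lipschitz, uniformly in $n$, and satisfy the relevant peak condition. Suppose also that
$$|\bar\xi(t;z)-\theta_1(z)\ln t-a_1(z)|\le Ct^\rho,\qquad2\le t\le N.\tag{10}$$
Let $q(z)=\xi_*(N;z)-\theta_1(z)\ln N-a_1(z)$. By (6) and (10), $|q|\le CN^\rho$. Define model $1$ to have covariate $X+V$, error $U_0$ and log-quantile function
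$$\xi_1(t;z)=\begin{cases}\xi_*(t;z),&t\le N,\\ \theta_1(z)\ln t+a_1(z)+q(z)(t/N)^\rho,&t>N.\end{cases}$$
For large $n$ this is continuous and strictly increasing in $t$. It satisfies $(\mathcal R)$ with $(\theta_1,a_1)$, so model $1$ belongs to the class.

Model $1$ can be coupled with model $*$ so that they differ with probability at most $e^{-N}$. Model $*$ has the same observed law as model $0$. The reduction therefore applies to models $0$ and $1$, provided that model $0$ also satisfies the peak condition.

*Case (a).* Take $b=g$, $a_0=a_1=0$ and, with $z'=z-b/3$,
$$\theta_0(z)=2-\min(|z|,1)^\gamma,\qquad\theta_1(z)=\theta_0\big(\max\{|z'|/2,\ |z'|-b\}\big).$$
On the respective supports, $2-\theta_0(z)\ge(|z|/3)^\gamma$ and $2-\theta_1(z)\ge(|z'|/4)^\gamma$. So both satisfy $(\mathcal P_\gamma)$.

For $t\ge2$ we have $\bar\xi(t;z)=\theta_0(|z'|-b)\ln t$. The coefficient $\theta_0(|z'|-b)$ equals $\theta_1(z)$ when $|z'|\ge2b$, and differs from it by at most $b^\gamma$ otherwise. For $2\le t\le N$,
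$$b^\gamma\ln t\le L^\rho\,\frac{\ln(2L)}{\ln L}\le Ct^\rho,$$
so (10) holds. The gap is $\theta_0(1/2-4b/3)-\theta_0(1/2)\ge\kappa g$.

*Case (b).* Take $b=(\gamma\ln N)^{-1/(\gamma-1)}$, $a_0(z)=-\min(|z|,1)$ and $\theta_0(z)=2-\min(\zeta(z),1)^\gamma$, where
$$\zeta(z)=\begin{cases}|z|,&z\le-b,\\ b,&|z|\le b,\\ |z-2b|,&z\ge b.\end{cases}$$
Since $\zeta(z)\ge|z-2b|/3$, the function $\theta_0$ satisfies $(\mathcal P_\gamma^\infty)$ with maximizer $2b$.

For $2\le t\le N$, the function $\xi_0(t;\cdot)$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Only the interval $[b,2b]$ needs checking, and there its derivative is at most $\gamma b^{\gamma-1}\ln N-1=0$. Moreover, $\xi_0(t;b)=\xi_0(t;-b)$. It follows that
$$\bar\xi(t;z)=\xi_0(t;\chi(z)),\qquad\chi(z)=\begin{cases}z'-b,&z'\ge0,\\ z'+b,&z'<0.\end{cases}$$
Hence the left side of (10) vanishes for $\theta_1=\theta_0\circ\chi$ and $a_1=a_0\circ\chi$.

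These two functions are Lipschitz, because $\theta_0$ and $a_0$ each take equal values at $\pm b$. Checking the ranges $z'\le-2b$, $|z'|\le2b$ and $z'\ge2b$ gives $\zeta(\chi(z))\ge|z'-3b|/5$. So $\theta_1$ satisfies $(\mathcal P_\gamma^\infty)$. The gap is $\theta_0(1/2-4b/3)-\theta_0(1/2)\ge\kappa b$, which is of order $(\ln L)^{-1/(\gamma-1)}$. □
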